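# Incentives, lockdown, and capped tax sensitivities: from Defoe's plague year to the Brownian excursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epidemic principal–agent model of Hubert, Mastrolia, Possamaï and Warin, a tax is described by its sensitivity $Z$ to the proportion of infected, and the computed policies obey a cap $|Z|\le K$. We determine what this cap costs over a long horizon $T$. We keep their utility functions, with a fixed reservation utility and no lockdown fatigue. We assume that the epidemic is supercritical, that the noise $\sigma$ is moderate, and that infections are costly enough to make suppression worthwhile. For the SIS model without testing, the loss is an explicit multiple of
$$-\log\mathbb P\big[\max\mathbf e\le \log K/(\sigma\sqrt T)\big],$$
where $\mathbf e$ is the normalised Brownian excursion, up to an error $o(1+T/\log^2K)$ as $T,K\to\infty$. The loss therefore stays bounded only if $K$ is exponentially large in $\sqrt T$. With testing, and for the SIR model with births, the long-run loss per day is asymptotic to an explicit multiple of $1/\log^2K$, under a non-degeneracy condition on a static problem. Both lower bounds hold for all capped contracts, and we construct contracts that match them.

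## 1 Introduction

Near the end of Defoe's *Journal of the Plague Year*, the weekly bills of mortality begin to fall. Londoners resume their visits, against the advice of their physicians, and the bills rise again. The episode illustrates a lasting difficulty. When few people are infected, one more contact is unlikely to matter, and the penalty attached to an infection ceases to deter. This raises two questions.

1. How much does a government lose if this penalty cannot exceed a level $K$?
2. How large must $K$ be, for a lockdown of length $T$, to make the loss negligible?

**Contracts for an epidemic.** Hubert, Mastrolia, Possamaï and Warin [11] consider a government which tests and taxes a population whose contact rate it cannot observe. The epidemic follows a stochastic SIR model, or the SIS model of Gray et al. [10]. Building on Sannikov [17] and Cvitanić, Possamaï and Touzi [6], they reduce the choice of a tax to the choice of a process $Z$. This process is the continuation utility that the population loses per additional unit of prevalence. Mean-field models of epidemic incentives are studied by Aurell et al. [2] and, with a budget constraint, by Liu and Dayanikli [14].

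**On bounded sensitivities.** The theory of [11] allows unbounded $Z$, but its computations impose $|Z|\le K$, since the grid grows with $K$. The cap binds in the simulations, and $K=10,20,30$ give similar epidemics [11, Section 3.4]. The same bound appears as a modelling assumption in Alvarez, Bayraktar, Ekren and Huang [1].

The closest result we know on removing such a restriction is due to Qian and Qiao [15]. For a fixed horizon and an output with constant volatility, they show that the optimal effort is bounded, so that a large enough truncation is harmless. In an epidemic, the sensitivity needed for a given effort is inversely proportional to the prevalence, and bounded effort no longer means bounded $Z$. We know of no earlier rate for the resulting loss.

**Main results.** Suppose that suppression is worthwhile, in the sense of Assumption 2.1. For the SIS model without testing, Theorem 2.2 answers both questions with one asymptotic formula, valid whatever the relative sizes of $T$ and $K$. Theorem 2.4 gives the long-run loss per day when testing, or immunity and births, are added. This loss decays like $1/\log^2K$, although the cap only prevents the desired effort when the prevalence is of order $1/K$. When $1\ll\log K\ll\sqrt T$, tripling the cap removes a vanishing fraction of the SIS loss. Agreement between a few caps is then no evidence of near-optimality.

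**Origin of the ideas.** That private prevention fades with prevalence, and so obstructs eradication, goes back to Geoffard and Philipson [9]. Corrections of the form $\pi^2/\log^2K$ were discovered by Brunet and Derrida [4] for travelling fronts with a cut-off; see Dumortier, Popović and Kaper [7] for a proof. Our trigonometric test functions come from that literature, and the use of constrained Brownian bridges recalls Bramson [3]. We also use Fleming's logarithmic transformation [8, Chapter VI]. The law of the maximum of the excursion is due to Chung [5] and Kennedy [12].

**Notations.** We write $L:=\log K$. Time integrals without bounds run over $[0,T]$. The constants $c,C>0$ may change from line to line. They never depend on the control, nor on $T$ or $K$ unless a subscript says so. Itô's formula is used for functions whose first space derivative is locally Lipschitz.

## 2 Pandemic model and main results

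### 2.1 Controlled SIS/SIR dynamics

The proportions of susceptible and infected start from $S_0,I_0>0$ and satisfy
$$
\begin{aligned}
dS&=(\mu-\mu S+\nu I-\beta\sqrt\alpha\,SI)\,dt+\sigma\alpha SI\,dW,\\
dI&=(\beta\sqrt\alpha\,SI-\kappa I)\,dt-\sigma\alpha SI\,dW,\qquad \kappa:=\mu+\nu+\gamma+\rho .
\end{aligned}
$$
Here $\sigma>0$, the rates are non-negative, and births balance natural deaths. The contact rate $\beta$ takes values in $B:=[0,\beta^{\max}]$, and its usual level is $\bar\beta\in(0,\beta^{\max}]$. The testing policy $\alpha$ takes values in $A=\{1\}$ (no testing) or in $A=[a_{\min},1]$, with $a_{\min}>0$. We consider two cases.

* **SIS:** $\gamma=\rho=0$ and $S_0+I_0=1$. We set $n_0:=1$.
* **SIR with births:** $\mu>0$ and $S_0+I_0\le1$. We set $n_0:=1+(\gamma+\rho)/\mu$.

In both cases $S,I>0$ and $S+I\le1$ at all times.

### 2.2 The government's problem with a cap

Given $\alpha$ and a tax $\chi$, the population maximises
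$$\mathbb E\Big[U(-\chi)-\int\Big(\frac\eta2(\bar\beta-\beta)^2+c_pI^3\Big)dt\Big],\qquad U(x):=\frac{1-e^{-\theta x}}\theta+\frac x\varpi .$$
The government maximises $\mathbb E[\chi-\int(c_g(I+I^2)+k(\alpha))dt]$ while guaranteeing the population a utility $\underline v$. The parameters $\eta,\theta,\varpi,c_g$ are positive, $c_p\ge0$, and $k$ is smooth. This includes the specification of [11, Section 2.2.3] without fatigue. **Only $T$ and $K$ vary below.**

We work in the weak formulation of [11] and use the reduction proved in its Section 4.2. The government chooses an admissible $\alpha$ and a predictable $Z$, subject to an integrability condition. The population responds with the projection $\beta$ of $\bar\beta-\sqrt\alpha SIZ/\eta$ onto $B$. The tax is $\chi=-U^{-1}(Y_T)$, where
$$Y_T=\underline v+\int\Big(\frac\eta2(\bar\beta-\beta)^2+c_pI^3\Big)dt+\int\sigma\alpha SIZ\,dW. \tag{2.1}$$
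The integrability condition makes the last integral a martingale, and it holds when $SIZ$ is bounded. Testing policies that are Lipschitz functions of $I$ are admissible.

Let $V(T,K)$ be the government's value under the constraint $|Z|\le K$. Thus $V(T,\infty)$ is the value studied in [11]. We define
$$\operatorname{Loss}(T,K):=V(T,\infty)-V(T,K).$$

### 2.3 Main results and comparison

The drift of $\log I$ is $r(\alpha,\beta,S)$, where
$$r(a,b,S):=b\sqrt a\,S-\kappa-\tfrac12\sigma^2a^2S^2 .$$

**Assumption 2.1.** We have $\kappa>\sigma^2$, and there is $p>0$ such that the following hold.

(i) The function $\frac{\varpi\eta}2(\bar\beta-b)^2+k(a)+p\,r(a,b,1)$ has a unique minimiser $(a_*,b_*)$ on $A\times B$. This point is interior, the Hessian $Q$ there is positive definite, and $r(a_*,b_*,1)=0$. If $A=\{1\}$, interiority and derivatives refer to $b$ alone.

(ii) $c_g>p\beta^{\max}n_0$.

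Part (i) describes the cheapest way to stop a small epidemic from growing. We denote its cost, which is the minimum in (i), by $\ell$. The first-order condition gives $b_*<\bar\beta$. Part (ii) says that infections are costly.

For the SIS model without testing, the assumption reads
$$\kappa>\sigma^2,\qquad u_*:=\bar\beta-\kappa-\sigma^2/2>0,\qquad c_g>\varpi\eta u_*\beta^{\max}. \tag{2.2}$$
Take $\kappa=0.1$ and the values $\sigma=0.1$, $\bar\beta=\beta^{\max}=0.2$, $\varpi=2$, $\eta=c_g=1$ of [11]. Then (2.2) holds, its last inequality being $1>0.038$.

The normalised excursion $\mathbf e$ has the law of the norm of a standard three-dimensional Brownian bridge [16, Chapter XII]. By [5, 12],
$$\Lambda(s):=-\log\mathbb P\big[\max\mathbf e\le s^{-1/2}\big]=-\log\Big(\sqrt2\,\pi^{5/2}s^{3/2}\sum_{n\ge1}n^2e^{-\pi^2n^2s/2}\Big).$$
This function is continuous and positive on $(0,\infty)$. It satisfies $\Lambda(0+)=0$, and $\Lambda(s)\sim\pi^2s/2$ at infinity.

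**Theorem 2.2.** *Consider the SIS model without testing, under (2.2). As $\min(T,K)\to\infty$,*
$$\operatorname{Loss}(T,K)=\varpi\eta\sigma^2\,\Lambda\Big(\frac{\sigma^2T}{\log^2K}\Big)+o\Big(1+\frac T{\log^2K}\Big).$$
*The same holds if $V(T,\infty)$ is replaced by the first-best value $V^{\rm FB}(T)$, for which the government dictates $\beta$.*

**Corollary 2.3.** *In the setting of Theorem 2.2, let $K=K(T)$ and $T\to\infty$.*

*(i) The loss tends to zero if and only if $\log K/\sqrt T\to\infty$.*

*(ii) The loss stays bounded if and only if $\liminf\log K/\sqrt T>0$.*

*(iii) If $K\to\infty$ and $\log K=o(\sqrt T)$, the loss is asymptotic to $\pi^2\varpi\eta\sigma^4T/(2\log^2K)$.*

This follows from the theorem, the properties of $\Lambda$, and the fact that the loss is non-increasing in $K$.

For the general model, set $\sigma_*:=\sigma a_*$ and $\Gamma:=\nabla r\cdot Q^{-1}\nabla r>0$. The gradient is taken in $(a,b)$ at $(a_*,b_*,1)$.

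**Theorem 2.4.** *Consider the SIS model or the SIR model with births, with or without testing, under Assumption 2.1. Then $V(T,\infty)/T\to-\ell$. Moreover, the lower and upper limits of $\operatorname{Loss}(T,K)/T$ as $T\to\infty$ are both*
$$(1+o(1))\,\frac{\pi^2\sigma_*^4}{2\Gamma\log^2K},\qquad K\to\infty .$$

Some condition on the cost of infections is necessary.

**Proposition 2.5.** *Consider the SIS model without testing, with $\kappa>\sigma^2$ and $u_*>0$. If $3(c_g+\varpi c_p)<\varpi\eta u_*(\kappa-\sigma^2)$, then there is $\delta>0$ such that $\operatorname{Loss}(T,K)\le C(1+TK^{-\delta})$ for all $T$ and all large $K$.*

Informally, the mechanism is as follows. Effort has a convex cost, so the government keeps it nearly constant and lets $-\log I$ absorb the noise. This quantity wanders to heights of order $\sigma\sqrt T$. The cap acts as a wall at height $\log K$, and avoiding the wall requires a more variable effort.

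## 3 Incentive policies in the long run

### 3.1 Two reductions

Write $u:=\bar\beta-\beta$ for the effort. A contract with $|Z|\le K$ induces an effort satisfying
$$\eta|u|\le K\sqrt\alpha\,SI. \tag{3.1}$$
Conversely, $Z=\eta u/(\sqrt\alpha SI)$ implements any such effort. Put $\tilde c(i):=c_g(i+i^2)+\varpi c_pi^3$ and
$$J(\alpha,\beta):=\mathbb E\int\Big(\frac{\varpi\eta}2u^2+k(\alpha)+\tilde c(I)\Big)dt .$$
Let $\mathcal J(T,K)$ be the infimum of $J$ under (3.1).

Let $D(a,b)\ge0$ be the function in Assumption 2.1(i) minus $\ell$. By compactness, $D(a,b)\ge c|(a,b)-(a_*,b_*)|^2$. Finally, $H:=-\log I\ge0$ satisfies
$$dH=-r(\alpha,\beta,S)\,dt+\sigma\alpha S\,dW .$$

**Lemma 3.1.** *Under Assumption 2.1, with $c_1:=c_g-p\beta^{\max}n_0>0$,*
$$\mathbb E\Big[\int(D+c_1I)dt+pH_T\Big]-C\le J-\ell T\le\mathbb E\Big[\int(D+CI)dt+pH_T\Big]+C .$$

*Proof.* The process $N:=1-S-I\ge0$ solves $N'=-\mu N+(\gamma+\rho)I$, and vanishes in the SIS case. Hence
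$$\int(1-S)\,dt\le n_0\int I\,dt+C. \tag{3.2}$$
The dynamics of $H$ give
$$J-\ell T=\mathbb E\Big[\int\Big(D+\tilde c(I)-p\big(r(\alpha,\beta,1)-r(\alpha,\beta,S)\big)\Big)dt+p(H_T-H_0)\Big].$$
Both bounds follow from (3.2) and the identity
$$r(a,b,1)-r(a,b,S)=(1-S)\big(b\sqrt a-\tfrac12\sigma^2a^2(1+S)\big). \tag{3.3}$$
∎

**Lemma 3.2.** *Let $V_0:=\varpi(1/\theta-\underline v)$. For all $T$ and $K\in(0,\infty]$,*
$$0\le V_0-\mathcal J(T,K)-V(T,K)\le C,\qquad V(T,\infty)\le V^{\rm FB}(T)\le V_0-\mathcal J(T,\infty).$$
*If Assumption 2.1 holds, $C$ can be replaced by $o(1)$ along any sequence with $T\to\infty$ and $\mathcal J(T,K)=\ell T+o(T)$.*

*Proof.* We have $U^{-1}(y)=\varpi(y-1/\theta)+\psi(y)$, where $\psi(y):=\frac\varpi\theta e^{-\theta U^{-1}(y)}$. Considering the two signs of $y$ gives $0\le\psi(y)\le\varpi(1/\theta+y^-)$. Also $\psi(+\infty)=0$.

By (2.1), a contract gives the government $V_0-J-\mathbb E\psi(Y_T)$, which is at most $V_0-\mathcal J(T,K)$. The bound on $V^{\rm FB}$ follows in the same way from $\psi\ge0$ and the participation constraint.

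Now take $(\alpha,\beta)$ satisfying (3.1), with $J\le\mathcal J(T,K)+1/(1+T)$, and implement it with $Z=\eta u/(\sqrt\alpha SI)$. Let $E_T:=\int\eta u^2/2\,dt$, and let $M$ be the martingale in (2.1). Then $\langle M\rangle_T\le2\eta\sigma^2E_T$.

Set $\zeta:=-M_T-E_T/2$. The exponential martingale gives $\mathbb E\exp(\zeta/(2\eta\sigma^2))\le1$. Since $Y_T\ge\underline v+E_T/2-\zeta$, the variables $\psi(Y_T)$ are bounded in $L^2$, uniformly in $T$ and $K$. This gives the constant $C$.

If $J=\ell T+o(T)$, Lemma 3.1 gives $\mathbb E\int(\beta-b_*)^2dt=o(T)$. As $b_*<\bar\beta$, both $E_T$ and $Y_T$ tend to infinity in probability. Thus $\mathbb E\psi(Y_T)\to0$. ∎

### 3.2 A lower bound for all capped contracts

We now prove Theorem 2.4. For $|q|\le1$ and $0\le n\le1$,
$$\min_{A\times B}\big\{D-r(a,b,1)q+\tfrac12\sigma^2a^2n\big\}\ge\tfrac12\sigma_*^2n-\tfrac12\Gamma q^2-C(|q|^3+|q|n+n^2). \tag{3.4}$$
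Indeed, the quadratic growth of $D$ places any minimiser within $C(|q|+n)$ of $(a_*,b_*)$, and Taylor's formula applies.

Fix $\varepsilon\in(0,1/4)$ and a large $R$. By (3.1), there is $L_0=L+O(1)$ such that $u\le(\bar\beta-b_*)/2$ whenever $H\ge L_0$. In that region $D\ge c$.

Put $\vartheta:=(1-\varepsilon)\sigma_*^2/\Gamma$ and $\omega:=\pi/(L_0+2R)$. Define $\Psi$ by
$$\Psi'(x):=-\vartheta\omega\cot\big(\omega(x\wedge L_0+R)\big),\qquad x\ge0 .$$
Then $|\Psi'|\le C/R$ and $0\le\Psi''\le C/R^2$. On $[0,L_0)$ we have $\Psi''=\vartheta\omega^2+\Psi'^2/\vartheta$.

With $(q,n)=(\Psi',\Psi'')$, the error in (3.4) is therefore at most $C\Psi''/R$ on this interval. For large $R$, the right-hand side of (3.4) is then at least
$$\tfrac12\Gamma\vartheta\Psi''-\tfrac12\Gamma\Psi'^2=\tfrac12\Gamma\vartheta^2\omega^2=:\lambda_- .$$
When $H>L_0$, we have $D-r\Psi'\ge c-C/R\ge\lambda_-$ for large $R$ and $K$.

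Write $\mathcal G\Psi:=-r(\alpha,\beta,S)\Psi'+\frac12\sigma^2\alpha^2S^2\Psi''$ for the drift of $\Psi(H)$. Restoring the dependence on $S$, we obtain $D+\mathcal G\Psi\ge\lambda_--C(1-S)/R$ everywhere. Itô's formula and (3.2) yield
$$\mathbb E\int D\,dt\ge\lambda_-T-\frac CR\,\mathbb E\Big[\int I\,dt+H_T\Big]-C .$$
For large $R$, the middle term is absorbed in Lemma 3.1. Hence
$$\mathcal J(T,K)\ge\Big(\ell+\frac{(1-\varepsilon)^2\pi^2\sigma_*^4}{2\Gamma(L_0+2R)^2}\Big)T-C. \tag{3.5}$$

### 3.3 A matching contract

Now put $\vartheta:=(1+\varepsilon)\sigma_*^2/\Gamma$ and $\omega:=\pi/((1-2\varepsilon)L)$. For a small $q_0>0$, let $q$ solve
$$q'=\vartheta\omega^2+\hat q^2/\vartheta,\qquad q(L/2)=0,\qquad\hat q:=(-q_0)\vee q\wedge q_0 .$$
While $|q|\le q_0$, we have $q=\vartheta\omega\tan(\omega(x-L/2))$. So $q$ reaches $\pm q_0$ inside $(\varepsilon L,(1-\varepsilon)L)$. Beyond these points its slope is at least $q_0^2/\vartheta$. Let $\Psi':=q\wedge M$, where $M\ge q_0\vee p$ is fixed below.

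We use the feedback
$$(\alpha,b^\circ):=(a_*,b_*)+\hat q(H)\,Q^{-1}\nabla r,\qquad \beta:=b^\circ\vee\big(\bar\beta-K\sqrt\alpha SI/\eta\big).$$
For small $q_0$ it satisfies (3.1), and $\alpha$ is a Lipschitz function of $I$.

Write $r^\circ:=r(\alpha,b^\circ,1)$. Taylor's formula gives
$$r^\circ=\Gamma\hat q+O(\hat q^2),\qquad D(\alpha,b^\circ)=\tfrac12\Gamma\hat q^2+O(|\hat q|^3),\qquad\sigma^2\alpha^2=\sigma_*^2+O(q_0).$$
Moreover $\hat q\Psi'\ge\hat q^2$ and $\Gamma/2+\sigma_*^2/(2\vartheta)<\Gamma$. We can therefore choose $q_0$ and $c_\varepsilon>0$, independently of $M$ and $K$, so that
$$D(\alpha,b^\circ)-r^\circ\Psi'+\tfrac12\sigma^2\alpha^2\Psi''\le\lambda_+-c_\varepsilon\hat q\Psi',\qquad\lambda_+:=\tfrac12(1+\varepsilon)\sigma_*^2\vartheta\omega^2. \tag{3.6}$$

We next account for $S\ne1$ and for the cap. Note that $\beta\ne b^\circ$ implies $SI\le C/K$.

* If $H\ge L/2$, then $0\le\Psi'\le M$ and $r(\alpha,\beta,S)\ge r^\circ-\beta^{\max}(1-S)$.
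* If $H<L/2$, then $\Psi'\le0$, and $r(\alpha,\beta,S)\le r^\circ$ for small $q_0$ and large $K$. When $\beta=b^\circ$, this follows from (3.3), since $b^\circ\sqrt\alpha=r^\circ+\kappa+\sigma^2\alpha^2/2>\sigma^2\alpha^2$. Otherwise $S\le C/\sqrt K$, so $r(\alpha,\beta,S)\le-\kappa/2\le r^\circ$.

Distinguishing $S\le1/2$ from $S>1/2$ also gives
$$D(\alpha,\beta)\le D(\alpha,b^\circ)+C(1-S)+\|D\|_\infty\mathbf 1_{\{H\ge L-C\}} .$$
Choose $M\ge\|D\|_\infty/(c_\varepsilon q_0)$. Since $M\ge p$, we have $\Psi(x)\ge px-C_K$. Lemma 3.1, Itô's formula, (3.2) and (3.6) now give
$$J\le(\ell+\lambda_+)T+C_K+\mathbb E\int\big(Ce^{-H}+\|D\|_\infty\mathbf 1_{\{H\ge L-C\}}-c_\varepsilon\hat q\Psi'\big)dt .$$
For large $K$, the last term absorbs the indicator, because $\Psi'=M$ there. It also absorbs $Ce^{-H}$ on $\{H\le\varepsilon L/2\}$, where $|\Psi'|\ge cL$. The integrand is thus at most $CK^{-\varepsilon/2}$, and
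$$\mathcal J(T,K)\le\Big(\ell+\frac{(1+\varepsilon)^2\pi^2\sigma_*^4}{2\Gamma(1-2\varepsilon)^2L^2}+CK^{-\varepsilon/2}\Big)T+C_K. \tag{3.7}$$

By Lemma 3.1, (3.7) and monotonicity in $K$,
$$\mathcal J(T,K)=\ell T+o(T)\quad\text{as }\min(T,K)\to\infty,\text{ including }K=\infty. \tag{3.8}$$
Theorem 2.4 follows from (3.5), (3.7), (3.8) and Lemma 3.2, on letting $\varepsilon\downarrow0$. ∎

## 4 The exact loss in the SIS model without testing

### 4.1 The uncapped problem

This subsection uses only $\kappa>\sigma^2$. Let $X:=\log(S/I)$, so that $I=1/(1+e^X)$. Then
$$dX=(u-u_*+m(X))\,dt+\sigma\,dW,\qquad m(x):=\kappa e^{-x}-\frac{\sigma^2}{1+e^x}.$$
We have $m>0$ and $m'\le-(\kappa-\sigma^2)e^{-x}$.

Regard $S$ and $I$ as functions of $x$, and put $f:=\tilde c(I)/(\varpi\eta)$. Then $f'=-\tilde c'(I)SI/(\varpi\eta)$. Let $w(\tau,x)$ be the infimum of $\mathbb E\int_0^\tau(u^2/2+f(X))dt$ over uncapped efforts, starting from $x$. Set $z:=-w_x$.

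Run two solutions $X<X'$ from $x<x'$, with the same effort and noise. Their distance decreases, and $\int_0^\tau(m(X)-m(X'))dt\le x'-x$. Also $X_t\ge x-Ct+\sigma W_t$. Comparing the costs gives
$$0\le z\le z_{\max}:=\sup|f'/m'|\le\frac{3(c_g+\varpi c_p)}{\varpi\eta(\kappa-\sigma^2)},\qquad z\le C\tau e^{C\tau}(1\wedge e^{-x}). \tag{4.1}$$

The Hamilton–Jacobi–Bellman equation is
$$w_\tau=\tfrac12\sigma^2w_{xx}+(m-u_*)w_x+f-h(z),\qquad h(z):=\max_{\bar\beta-u\in B}(uz-u^2/2).$$
The maximiser is $\bar u:=z\wedge\bar\beta$. The equation is semilinear and uniformly parabolic, and $h$ and $h'$ are Lipschitz. Standard theory on bounded rectangles [8, Chapter IV], together with interior Schauder estimates [13, Chapter IV], shows that $w$ and $z$ are $C^{1,2}$ for $\tau>0$. Differentiating in $x$ gives
$$\mathcal Nz:=z_\tau-\tfrac12\sigma^2z_{xx}-(m-u_*+z\wedge\bar\beta)z_x-m'z+f'=0. \tag{4.2}$$

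Along trajectories we write $\tau=T-t$. Itô's formula gives, for every effort,
$$\Delta(u):=\frac{J}{\varpi\eta}-w(T,X_0)=\mathbb E\int G\,dt,\qquad G:=\tfrac12u^2-uz+h(z)\ge\tfrac12(u-\bar u)^2. \tag{4.3}$$
The last inequality is an equality when $z\le\bar\beta$. Taking $u=\bar u$ shows that $\mathcal J(T,\infty)=\varpi\eta\,w(T,X_0)$.

Finally, $\log S\le0$ has drift $\kappa e^{-X}+O(1)$ and bounded volatility. Hence
$$\mathbb E\int e^{-X}dt\le C(1+T). \tag{4.4}$$

### 4.2 The shape of the optimal effort

Assume (2.2) until the end of Section 4.5. By Lemma 3.2 and (3.8), Theorem 2.2 reduces to
$$\inf\{\Delta(u):u\text{ satisfies }(3.1)\}=\sigma^2\Lambda(s_T)+o(1+s_T),\qquad s_T:=\sigma^2T/L^2. \tag{4.5}$$
We first show that $z-u_*$ is close to $\sigma^2/x-x/\tau$, the drift of a three-dimensional Bessel bridge.

**Proposition 4.1.** *For every $\varepsilon\in(0,\sigma^2)$ there is $R$ such that, for all $x\ge R$ and $\tau>0$,*
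$$-\frac\varepsilon x-\frac R\tau\le z(\tau,x)-u_*-\frac{\sigma^2}x+\frac x\tau\le\frac\varepsilon x+\frac x\tau\Big(1\wedge\frac{Cx}\tau\Big).$$
*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* We use the following comparison argument. Suppose that $\mathcal Nv\le0$ and $|v_x|<C_0$ wherever $v>z$. At a positive maximum of $e^{-C_0\tau}(v-z)$ with $\tau>0$ and $x$ interior, the sign of $m'$ would give $\mathcal Nv-\mathcal Nz\ge(C_0-|v_x|)(v-z)>0$. So no such maximum exists on a bounded time interval. The same argument applies to supersolutions.

*Lower bound.* Let $\xi:=R_0-\log I$, $n:=u_*+\sigma^2/\xi-\xi/\tau$ and $v:=Sn$. Take $R_0\ge1$ so large that $u_*+\sigma^2/R_0<\bar\beta$. We have $\xi_x=S$, $S_x=SI$ and $n_\tau=\frac12\sigma^2n_{\xi\xi}+(n-u_*)n_\xi$. Substitution in (4.2) gives
$$\frac{\mathcal Nv}{SI}=\frac{\sigma^2}2(1+S)n_{\xi\xi}-\Big(u_*+\kappa+\frac{\sigma^2S}2-(1+S)n\Big)n_\xi+n(\bar\beta-\sigma^2S-Sn)-\frac{\tilde c'(I)}{\varpi\eta}.$$
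Where $n>0$, this is at most
$$\frac{2\sigma^4}{\xi^3}+\bar\beta\Big(\frac{\sigma^2}{\xi^2}+\frac1\tau\Big)+\bar\beta n-\frac{c_g}{\varpi\eta}\le\bar\beta u_*-\frac{c_g}{\varpi\eta}+\frac C{R_0}.$$
By (2.2), this is negative for large $R_0$.

On $\{v>0\}$ we have $R_0\le\xi<\bar\beta\tau$, and $v_x$ is bounded. Moreover $v\le\bar\beta S\to0$ as $x\to-\infty$. A positive supremum in the comparison argument would therefore be attained, so $z\ge v$. For $x\ge0$, this and $z\ge0$ give
$$z\ge u_*+\frac{\sigma^2}{x+R_0+1}-\frac{x+R_0+1}\tau-\bar\beta e^{-x},$$
which proves the lower bound.

*Upper bound.* Put $A_1:=\sigma^2+\varepsilon/2$ and $d:=u_*/2$. On $x\ge R_1$, let $v:=u_*+P-\Pi$, where
$$P:=\frac{A_1}x+\frac M{x^2},\qquad M:=z_{\max}R_1^2,\qquad\Pi:=\frac{d\,x}\Sigma,\qquad\Sigma:=x+d(\tau+\tau_0).$$
Then $v\ge d$, $v_x$ is negative and bounded, and $v\ge z_{\max}$ at $x=R_1$.

Let $\tilde P:=P\wedge b_*$, so that $v\wedge\bar\beta-u_*\ge\tilde P-\Pi$. For $R_1\ge2A_1/b_*$, we have $\tilde P\ge A_1/x$ and $\tilde P|P'|\ge A_1P''/2$. The latter follows from $P|P'|\ge A_1P''/2$ and $P''\le3|P'|/x$.

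The terms involving $m$ and $m'$ contribute positively to $\mathcal Nv$. Dropping them gives
$$\mathcal Nv\ge\big(\tilde P|P'|-\tfrac12\sigma^2P''\big)-(\Pi_\tau+\Pi\Pi_x)+\big(\tfrac12\sigma^2\Pi_{xx}+\tilde P\Pi_x-\Pi|P'|\big)+f'.$$
We compute
$$\Pi_\tau+\Pi\Pi_x=-\frac{d^2x^2}{\Sigma^3},\qquad\Pi_{xx}\ge-\frac{2d}{\Sigma^2},\qquad\frac{\Pi_x}x-\frac\Pi{x^2}=-\frac d{\Sigma^2}.$$
Choose $R_1$ so large that $|f'|\le\varepsilon\sigma^2/(4x^3)$ on $[R_1,\infty)$. Then
$$\mathcal Nv\ge\frac{\varepsilon\sigma^2}{4x^3}+\frac{d^2x^2}{\Sigma^3}-\frac C{\Sigma^2}-\frac{2Md}{x^2\Sigma}.$$
By the weighted arithmetic–geometric mean inequality, the two positive terms add up to at least $c_\varepsilon(\Sigma^{-9/5}+x^{-2}\Sigma^{-3/5})$. Since $\Sigma\ge d\tau_0$, we get $\mathcal Nv>0$ for large $\tau_0$.

By (4.1), $z<v$ near $\tau=0$, and also for large $x$ on bounded time intervals. Comparison gives $z\le v$. It remains to take $R\ge R_1\vee\tau_0\vee(2M/\varepsilon)$ and to note that
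$$\frac x\tau-\Pi=\frac x\tau\cdot\frac{\tau_0+x/d}{\tau+\tau_0+x/d}.$$
∎

### 4.3 Penalised bridges

Call $\Phi:\mathbb R_+\to\mathbb R_+$ a *penalty* if it is smooth, non-decreasing, zero near $0$, and constant on $[2,\infty)$. Let $\mathbf b$ be a standard three-dimensional Brownian bridge, and $\mathbf n$ a unit vector. Define
$$F(s,y):=-\log\mathbb E\exp\Big(-s\int_0^1\Phi\big(|ty\mathbf n+\sqrt s\,\mathbf b_t|\big)dt\Big).$$
By the Feynman–Kac formula, $e^{-F}$ is the heat kernel of $-\frac12\nabla^2+\Phi(|\cdot|)$ between $y\mathbf n$ and $0$, divided by the free kernel. Hence
$$F_s=\tfrac12F_{yy}+\Big(\frac1y-\frac ys\Big)F_y-\tfrac12F_y^2+\Phi. \tag{4.6}$$

**Lemma 4.2.**

*(i) For every penalty, $0\le F_y\le C_\Phi(y\wedge1\wedge s)$ and $|F_s(s,0)|\le C_\Phi$, for all $s>0$ and $y\ge0$.*

*(ii) If $\Phi=0$ on $[0,y_0]$, then $F(s,0)\le\Lambda(s/y_0^2)$.*

*(iii) For every $\delta>0$, some penalty vanishing on a neighbourhood of $[0,1]$ satisfies $F(s,0)\ge\Lambda(s)-\delta(1+s)$ for all $s$.*

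*Proof.* (i) Let $q:=F_y$. Differentiating under the expectation gives $|q|\le s\|\Phi'\|_\infty$, and $q(s,0)=0$ by symmetry. Moreover
$$q_s=\tfrac12q_{yy}+\Big(\frac1y-\frac ys-q\Big)q_y-\Big(\frac1{y^2}+\frac1s\Big)q+\Phi'.$$
Work on $s\le s_1$. Take $0<\epsilon<1/s_1$ and $C_1>0$ with $C_1^2\ge\sup\Phi'(y)/y$. The equation excludes the following three extrema.

* At a negative minimum of $q+\epsilon y$, it gives $q_s\ge|q|(1/s-\epsilon)>0$.
* At a positive maximum of $q-C_1y$, it gives $q_s<\Phi'-C_1^2y\le0$.
* At a positive maximum of $q-2C_1-\epsilon y$ with $y>2$, it gives $q_s\le\epsilon/y-q/y^2<0$.

Letting $\epsilon\downarrow0$ yields $0\le q\le C_1(y\wedge2)$. Finally, (4.6) gives $F_s(s,0)=\frac32F_{yy}(s,0)\in[0,\frac32C_1]$.

(ii) The exponential equals $1$ when $\sqrt s\max|\mathbf b|\le y_0$.

(iii) Take increasing penalties $\Phi_n$, each vanishing near $[0,1]$, with $\Phi_n(y)\to\infty$ for $y>1$. Then $F_n(s,0)\uparrow\Lambda(s)$. By Dini's theorem, the convergence is uniform on bounded intervals.

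Let $\lambda_n$ be the bottom of the spectrum of $-\frac12\nabla^2+\Phi_n(|\cdot|)$. By the spectral theorem, its kernel at $(0,0)$ and time $s\ge1$ is at most $e^{-\lambda_n(s-1)}(2\pi)^{-3/2}$. Thus
$$F_n(s,0)\ge\lambda_n(s-1)-\tfrac32\log s .$$
Furthermore, $\lambda_n$ increases to $\pi^2/2$, the first Dirichlet eigenvalue of the unit ball. Indeed, $\lambda_n\le\pi^2/2$, so normalised near-minimisers are bounded in $H^1$. Their mass outside any larger ball tends to zero. Rellich's theorem and lower semicontinuity give the claim.

Fix $n_0$ with $\lambda_{n_0}>\pi^2/2-\delta/2$. The desired inequality then holds for all $n\ge n_0$ and all $s$ beyond some $s_1$. Uniform convergence covers $s\le s_1$. ∎

We now transfer $F$ to the epidemic. Fix a penalty, then $\varepsilon$, then $R$ as in Proposition 4.1. Enlarge $R$ so that, for $x\ge R$,
$$m\le(\varepsilon/x)\wedge(u_*/8),\qquad z\le\bar\beta\wedge(5u_*/4).$$
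Below, $C$ may depend on $\Phi$, but only $C_R$ depends on $\varepsilon$ and $R$. Set
$$\hat F(t,x):=\sigma^2F(\sigma^2\tau/L^2,x^+/L).$$
Lemma 4.2 gives $\hat F(0,X_0)=\sigma^2F(s_T,0)+O(1/L)$ and
$$0\le\hat F_x\le C\min(x^+/L^2,\,1/L,\,\tau/L^3).$$

Let $\mathcal A^u:=\partial_t+\frac12\sigma^2\partial_{xx}+(u-u_*+m)\partial_x$. By (4.6),
$$\mathcal A^u\hat F=(u-\bar u)\hat F_x+\tfrac12\hat F_x^2-\sigma^4L^{-2}\Phi(x^+/L)+\mathcal R. \tag{4.7}$$
Here $\mathcal R=(\bar u-u_*+m-\sigma^2/x+x/\tau)\hat F_x$ for $x>0$, and $\mathcal R=\hat F_t$ for $x<0$. For $x<R$, Lemma 4.2 gives $|\mathcal R|\le C_R/L^2$. For $x\ge R$, Proposition 4.1 gives
$$-\frac{C\varepsilon}{L^2}-\frac{C_R}{L^3}\le\mathcal R\le\frac{C\varepsilon}{L^2}+\frac{Cx}{L^3}\Big(1\wedge\frac x\tau\Big). \tag{4.8}$$

We need two occupation bounds. First, Lemma 3.1 and (3.8) imply that every effort satisfies
$$\mathbb E\int\mathbf 1_{\{X<R\}}dt\le C_R\,\mathbb E\int I\,dt\le C_R\big(\Delta(u)+o(T)\big). \tag{4.9}$$
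Second, let $L_1:=L+\log(4/(\eta u_*))$. Above $L_1$, a capped effort is at most $u_*/4$, so the drift of $X$ is at most $-u_*/2$. For large $K$, Itô's formula for $((X-L_1)^+)^2$ gives
$$\mathbb E\int(X-L_1)^+dt\le\frac{\sigma^2}{u_*}\,\mathcal O,\qquad\mathcal O:=\mathbb E\int\mathbf 1_{\{X>L_1\}}dt\le T. \tag{4.10}$$

### 4.4 The lower bound

Fix $\delta>0$, take $\Phi$ from Lemma 4.2(iii), and let $u$ be any capped effort. By (4.10) and Markov's inequality, at least half of $\mathcal O$ is spent in the band $L_1<X\le L_1+2\sigma^2/u_*$.

In this band, when $\tau\ge4L/u_*$, Proposition 4.1 gives $\bar u\ge u_*/2$, whereas $u\le u_*/4$. There $G\ge u_*^2/32$. Consequently
$$\mathcal O\le C(L+\Delta(u)).$$

By (4.3) and (4.7), $G+\mathcal A^u\hat F\ge\mathcal R-\sigma^4L^{-2}\Phi(x^+/L)$. For large $K$, the penalty vanishes when $x\le L_1$. Since $\hat F(T,\cdot)=0$, Itô's formula, (4.8) and (4.9) yield
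$$\Delta(u)\ge\hat F(0,X_0)-\frac{C\varepsilon T}{L^2}-\frac{C_RT}{L^3}-\frac{C_R}{L^2}\big(L+\Delta(u)+o(T)\big).$$
Move the term in $\Delta(u)$ to the left. Uniformly over capped efforts, we obtain
$$\Delta(u)\ge\sigma^2\Lambda(s_T)-\big(\sigma^2\delta+C\varepsilon+o(1)\big)(1+s_T).$$
Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ proves the lower bound in (4.5).

### 4.5 A matching contract

Fix $\delta\in(0,1/4)$ and set $\omega:=2\pi\sigma^2/\delta$. Choose a penalty with $\Phi=0$ on $[0,1-2\delta]$ and $\sigma^4\Phi\ge36\sigma^4+\omega^2/4$ on $[1-\delta,\infty)$. Let $q$ solve
$$2\sigma^2q'=q\,(q\wedge u_*)+\omega^2/L^2,\qquad q((1-\delta)L)=0 .$$
Until it reaches $u_*$, this is a tangent function with its pole at $(1-\delta/2)L$. Afterwards its slope is at least $u_*^2/(2\sigma^2)$. For large $K$, it therefore exceeds $\bar\beta$ before $L_2:=L-\log(4\eta\bar\beta)$.

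Let $\Psi=0$ on $(-\infty,(1-\delta)L]$, and $\Psi'=q\wedge\bar\beta$ beyond. Define the feedback
$$u:=\begin{cases}0,&x<-L_2,\\ \bar u,&-L_2\le x<R,\\ (z-\hat F_x-\Psi')^+,&x\ge R.\end{cases}$$
It takes values in $[0,\bar\beta]$ and vanishes for $|x|>L_2$. Since $SI\ge e^{-|x|}/4$, it satisfies (3.1).

Suppose first that $x\ge R$, and put $\tilde z:=(z-\hat F_x)^+$. Equality holds in (4.3), so (4.7) gives
$$G+\mathcal A^u(\hat F+\Psi)=\Xi+\tfrac12\sigma^2\Psi''-\sigma^4L^{-2}\Phi(x/L)+\tfrac12\big((\hat F_x-z)^+\big)^2+\mathcal R,$$
where $\Xi:=\frac12(\Psi'\wedge\tilde z)^2+(u-u_*+m)\Psi'$. Both $\Xi$ and $\Psi''$ vanish for $x<(1-\delta)L$. For larger $x$, Proposition 4.1 gives $\tilde z-u_*+m\le6\sigma^2/L$, and there are two cases.

* If $\Psi'\le\tilde z$, then $\Xi=-\frac12\Psi'^2+(\tilde z-u_*+m)\Psi'\le-\frac14\Psi'^2+36\sigma^4/L^2$.
* If $\Psi'>\tilde z$, then $u=0$ and $\Xi\le(\tilde z/2-u_*+m)\Psi'\le-\frac14u_*\Psi'$.

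By the equation for $q$ and the choice of $\Phi$, the first three terms of the identity have a non-positive sum.

For the fourth term, note that $\hat F_x\le C/L<u_*/2$, while $z\ge u_*/2$ when $\tau\ge4x/u_*$. The term thus vanishes unless $\tau<4x/u_*$, in which case it is at most $Cx/L^4$. Together with (4.8), this gives, for $x\ge R$,
$$G+\mathcal A^u(\hat F+\Psi)\le\frac{C\varepsilon}{L^2}+\frac{Cx}{L^3}\Big(1\wedge\frac x\tau\Big)\le\frac{C\varepsilon}{L^2}+\frac C{L^2}\sqrt{\frac L\tau}+\frac{C(x-L_1)^+}{L^3}.$$
The last step distinguishes $x\le2L_1$ from $x>2L_1$.

For $x<R$, the same left-hand side is at most $C_R/L^2+C\mathbf 1_{\{x<-L_2\}}$. The indicator is at most $Ce^{-x}/K$.

Apply Itô's formula to $\hat F+\Psi\ge0$, and use (4.4), (4.9) and (4.10). We find
$$\Delta(u)\le\hat F(0,X_0)+\frac{C\varepsilon T}{L^2}+\frac{C\sqrt T}{L^{3/2}}+\frac{CT}{L^3}+\frac{C(1+T)}K+\frac{C_R}{L^2}\big(\Delta(u)+o(T)\big).$$
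By Lemma 4.2(ii), it follows that
$$\Delta(u)\le\sigma^2\Lambda\big(s_T/(1-2\delta)^2\big)+\big(C\varepsilon+o(1)\big)(1+s_T).$$
Since $\Lambda$ is continuous and $\Lambda(s)/s$ converges at infinity,
$$\sup_{s>0}\frac{\Lambda(s/(1-2\delta)^2)-\Lambda(s)}{1+s}\longrightarrow0\quad\text{as }\delta\downarrow0 .$$
Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ completes the proof of (4.5), and of Theorem 2.2. ∎

### 4.6 When infections are cheap

We prove Proposition 2.5. Its hypothesis and (4.1) give $z_{\max}<u_*$. Use the capped effort $u:=\bar u\,\mathbf 1_{\{|X|\le L_2\}}$, and choose $\delta\in(0,1]$ with $\delta\sigma^2/2<u_*-z_{\max}$.

The drift of $I^{-\delta}=e^{\delta H}$ is at most
$$\delta I^{-\delta}\big(z_{\max}-u_*+\delta\sigma^2/2+CI\big)\le-cI^{-\delta}+C .$$
Hence $\mathbb E\int I^{-\delta}dt\le C(1+T)$. With (4.3) and (4.4), this gives
$$\Delta(u)\le C\,\mathbb E\int\mathbf 1_{\{|X|>L_2\}}dt\le C(1+T)K^{-\delta}.$$
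The first part of Lemma 3.2 concludes the proof. ∎

## 5 Extensions and limitations

Our results are asymptotic. They do not evaluate the loss at $T=200$ and $K=30$. They also do not cover the SIR model without births used for the figures of [11], or the horizon-dependent reservation utility chosen there. Without births, (3.2) fails, because immunity accumulates over the whole horizon.

The cap concerns $Z$, the total effect of an infection on the population's continuation utility, including its effect on later taxes. A bound on the final payment $\chi$ would be a different constraint.

With testing, we have proved only the long-run law. We expect Theorem 2.2 to extend with leading term $(\sigma_*^2/\Gamma)\Lambda(\sigma_*^2T/\log^2K)$. Our method would need estimates on $w_{xx}$ for this, since the volatility is then controlled, and we leave it open.

## References

[1] G. Alonso Alvarez, E. Bayraktar, I. Ekren, L. Huang. Sequential optimal contracting in continuous time. arXiv:2411.04262, 2024.

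[2] A. Aurell, R. Carmona, G. Dayanikli, M. Laurière. Optimal incentives to mitigate epidemics: a Stackelberg mean field game approach. *SIAM J. Control Optim.* 60, 2022.

[3] M. Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. *Mem. Amer. Math. Soc.* 44, 1983.

[4] É. Brunet, B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E* 56, 1997.

[5] K. L. Chung. Excursions in Brownian motion. *Ark. Mat.* 14, 1976.

[6] J. Cvitanić, D. Possamaï, N. Touzi. Dynamic programming approach to principal–agent problems. *Finance Stoch.* 22, 2018.

[7] F. Dumortier, N. Popović, T. J. Kaper. The critical wave speed for the Fisher–Kolmogorov–Petrowskii–Piscounov equation with cut-off. *Nonlinearity* 20, 2007.

[8] W. H. Fleming, H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*, 2nd edition. Springer, 2006.

[9] P.-Y. Geoffard, T. Philipson. Disease eradication: private versus public vaccination. *Amer. Econ. Rev.* 87, 1997.

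[10] A. Gray, D. Greenhalgh, L. Hu, X. Mao, J. Pan. A stochastic differential equation SIS epidemic model. *SIAM J. Appl. Math.* 71, 2011.

[11] E. Hubert, T. Mastrolia, D. Possamaï, X. Warin. Incentives, lockdown, and testing: from Thucydides' analysis to the COVID-19 pandemic. *J. Math. Biol.* 84, 2022. arXiv:2009.00484.

[12] D. P. Kennedy. The distribution of the maximum Brownian excursion. *J. Appl. Probab.* 13, 1976.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

[14] H. Liu, G. Dayanikli. Epidemic control using Stackelberg mean field game with budget constraint. arXiv:2609.19641, 2026.

[15] S. Qian, G. Qiao. Regularity of a multidimensional principal–agent problem with separable effort costs. arXiv:2609.18770, 2026.

[16] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, 1999.

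[17] Y. Sannikov. A continuous-time version of the principal–agent problem. *Rev. Econ. Stud.* 75, 2008.
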